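# A Komlós–Major–Tusnády theorem for regression quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

The process of local polynomial regression quantiles of fixed degree, computed from $N$ independent observations at fixed design points, is approximated by a Brownian bridge. Apart from a bias term, the error has the optimal order $N^{-1/2}\log N$. The leverages are assumed to be of order $1/N$, and the conditional quantiles to be close to polynomial curves which have comparable quantile densities and satisfy a Csörgő–Révész condition. The bound is exponential and extends to levels of order $1/N$. Under a further tail condition it yields a weighted approximation up to the most extreme regression quantile and, for heavy tails, the asymptotic normality of Hill and Weissman estimators based on regression quantiles.

**Keywords and phrases:** Quantile regression; local polynomial estimation; strong approximation; tail quantile process; extreme conditional quantiles.

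## 1 Introduction

Kukush, Beirlant and Goegebeur (2005) studied local polynomial regression quantiles at fixed design points. Their motivation was the two-step procedure of Beirlant *et al.* (2004), where such quantiles replace the order statistics in estimators of extreme quantiles. They obtained asymptotic normality at one fixed level, by constraining the coefficients until the estimator is close to an order statistic, and they asked for results on the unconstrained estimator. The second step of the procedure needs more, since it uses many levels at once, all of them near 1.

For order statistics the standard tool is the approximation of Komlós, Major and Tusnády (1975), in the form given by Csörgő and Révész (1978): the standardized quantile process lies within $O(N^{-1/2}\log N)$ of a Brownian bridge. Its weighted version (Csörgő *et al.*, 1986) underlies much of extreme value statistics, see Drees (1998).

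For regression quantiles the usual route is a Bahadur representation, see Gutenbrunner and Jurečková (1992), Guerre and Sabbah (2012) and Belloni *et al.* (2019). Its remainder is of order at least $N^{-1/4}$ even without covariates (Kiefer, 1967). The work closest to ours is Portnoy (2012), who reached $N^{-1/2}$ times a higher power of $\log N$. That result concerns the process interpolated along a dyadic grid, keeps the level away from 0 and 1, and imposes a Cramér-type condition on the design. In the tails, Chernozhukov (2005) found the finite-dimensional limits and proposed the study of Hill's estimator. Wang *et al.* (2012) analysed it after removing a polynomially growing number of the highest quantiles. Engelke *et al.* (2026) survey later methods.

We prove the weighted approximation for the unconstrained estimator with the same error as for order statistics. Lattice designs are allowed, and the conditions on the design and on the quantile curves are given in Section 2.1. The idea of combining the exact density of a regression quantile with a dyadic scheme is Portnoy's. The density formula, and the use of the Cauchy–Binet identity in it, go back to Koenker and Bassett (1978) and Bassett and Koenker (1978). We add two ingredients. The sample is split recursively by median regressions, which keeps the observations exactly conditionally independent. Moreover, the interpolated observations are shown to smooth out any lattice structure of the design.

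The results are stated in Section 2 and proved in Section 3. Section 4 contains closing remarks.

## 2 Estimator and its asymptotic properties

### 2.1 The model

Let $Y_1,\dots,Y_N$ be independent responses at the nonrandom points $x_1,\dots,x_N$ of a window $[x^*-h,x^*+h]$, and let $Q(\theta,x)$ be the conditional quantile function. Fix a degree $p$ and put $d:=p+1$. Let the coordinates of $z(x)\in\mathbb R^d$ be a basis of the polynomials of degree at most $p$, and write $z_i:=z(x_i)$. For $\theta\in(0,1)$, let $\hat\beta(\theta)$ be any solution of
$$\min_{b\in\mathbb R^d}\sum_{i=1}^N f_\theta(Y_i-z_i^\top b),\qquad f_\theta(y):=\theta y^++(1-\theta)y^-, \tag{1}$$
and set $\hat Q(\theta,x):=z(x)^\top\hat\beta(\theta)$. The basis is at our disposal, so we normalize it. Fix $\kappa\ge1$.

**Condition (i).** *$N^{-1}\sum_i z_iz_i^\top=\mathrm{Id}$, and $|z_i|\le\kappa$ for all $i$.*

Thus all leverages are of order $1/N$. This holds if $p+1$ subintervals of the window, separated by a fixed fraction of $h$, each contain a fixed fraction of the points.

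We compare $Q(u,x)$ with a family of polynomials $z(x)^\top\beta(u)$. Denote $\tau(u):=\min(u,1-u)$.

**Condition (ii).** *The curve $\beta:(0,1)\to\mathbb R^d$ has a locally Lipschitz derivative. With $q(u):=|\beta'(u)|$ and $q_i(u):=z_i^\top\beta'(u)$,*
$$q_i(u)\ge q(u)/\kappa>0\ \text{ for all } i,u,\qquad \tau(u)|\beta''(u)|\le\kappa q(u)\ \text{ a.e.}$$

For $d=1$ this is the Csörgő–Révész condition. It holds in polynomial location-scale models with a bounded ratio of scales and, for instance, normal, Student, exponential, Pareto or beta errors. Put
$$J(\theta):=\frac1N\sum_{i=1}^N\frac{z_iz_i^\top}{q_i(\theta)},\qquad \Delta(\theta):=\max_i\sup_{|u-\theta|\le\tau(\theta)/2}\frac{|Q(u,x_i)-z_i^\top\beta(u)|}{q(\theta)}.$$
The true laws enter only through the approximation error $\Delta$. They need not have densities.

### 2.2 Strong approximation

**Theorem 1.** *Assume (i) and (ii). There is a constant $C=C(d,\kappa)$, and the observations can be constructed together with a standard $d$-dimensional Brownian bridge $B$, so that the following holds. For every $\lambda\ge1$, with probability at least $1-Ce^{-\lambda}$,*
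$$\big|NJ(\theta)(\hat\beta(\theta)-\beta(\theta))-\sqrt N\,B(\theta)\big|\le C\big\{\lambda+\log(N\tau(\theta))+N\Delta(\theta)\big\} \tag{2}$$
*simultaneously for all $\theta$ with $N\tau(\theta)\ge C\lambda$ and $C\Delta(\theta)\le\tau(\theta)$, and for all solutions of (1).*

The proof does not use the polynomial form of the $z_i$. Hence the theorem applies to any linear quantile regression model satisfying (i) and (ii), and there $\Delta=0$.

The logarithm cannot be improved for any $d$. Take $d$ distinct design points, each repeated $N/d$ times, and responses uniform on $(0,1)$. The fitted value at each point is a sample quantile. With probability tending to 1 it has a jump of order $N^{-1}\log N$ in $[1/4,3/4]$, whereas $B$ is continuous.

### 2.3 Extreme quantiles

Now let the design, $h$ and $\beta$ depend on $N$. Let $k\to\infty$ be integers with $k/N\to0$, and fix $\gamma\in\mathbb R$. Denote
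$$\theta_t:=1-\frac{kt}{N},\qquad e_\gamma(t):=\frac{t^{-\gamma}-1}{\gamma},\qquad z_*:=z(x^*),\qquad J_N(t):=z_*^\top\beta'(\theta_t)\,J(\theta_t),$$
where $e_0(t):=-\log t$.

**Condition (iii).** *Conditions (i) and (ii) hold with a fixed $\kappa$, and their inequalities hold for $z_*$ too. There are numbers $a_N>0$, $b_N$, $\varrho_N=o(k^{-1/2})$ and $t_N=o(1/k)$ such that for $t_N\le t\le2$,*
$$z_*^\top\beta(\theta_t)=b_N+a_Ne_\gamma(t),\qquad \max_i|Q(\theta_t,x_i)-z_i^\top\beta(\theta_t)|\le\varrho_Na_Nt^{-\gamma-1/2}.$$
*Moreover $J_N(t)-J_N(1)\to0$ for each $t\in(0,1]$.*

For example, suppose that $Q(1-s,x)=c(x)s^{-\gamma(x)}(1+O(s^\nu))$ uniformly near $x^*$, with $\nu>0$ and positive functions $c,\gamma\in C^{p+1}$. For $s\ge N^{-2}$ let $\beta(1-s)$ represent the Taylor polynomial of $c(x)s^{-\gamma(x)}$ at $x^*$, and continue $\beta$ linearly. For the designs described after Condition (i), Condition (iii) then holds with $\gamma=\gamma(x^*)$ and $a_N=\gamma b_N$, provided that
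$$\sqrt k\,\{(h\log N)^{p+1}+(k/N)^\nu\}\to0.$$

Put $\sigma_N:=|J_N(1)^{-1}z_*|$ and $\bar t:=\max(t,1/k)$. Under (iii), $\sigma_N$ is bounded away from 0 and infinity.

**Theorem 2.** *Assume (iii). There are standard Wiener processes $W_N$ such that for each $\varepsilon\in(0,1/2)$,*
$$\sup_{0<t\le1}\bar t^{\,\gamma+1/2+\varepsilon}\left|\sqrt k\left(\frac{\hat Q(\theta_t,x^*)-b_N}{a_N}-e_\gamma(\bar t)\right)-\sigma_N\frac{W_N(\bar t)}{\bar t^{\,\gamma+1}}\right|\xrightarrow{P}0. \tag{3}$$

Apart from the factor $\sigma_N$, this has the form of the approximation used by Drees (1998) for order statistics. For $\gamma>0$ define the Hill and Weissman estimators
$$\hat\gamma:=\frac1k\sum_{j=1}^k\log\max\left\{1,\frac{\hat Q(1-j/N,x^*)}{\hat Q(1-k/N,x^*)}\right\},\qquad \tilde Q(1-\alpha):=\hat Q(1-k/N,x^*)\Big(\frac k{N\alpha}\Big)^{\hat\gamma}.$$
The maximum is needed because regression quantiles may cross.

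**Theorem 3.** *Assume (iii) with $\gamma>0$ and $a_N=\gamma b_N$. Then $\sqrt k(\hat\gamma-\gamma)/\sigma_N\xrightarrow{\mathcal D}N(0,\gamma^2)$. If in addition $r_N:=k/(N\alpha_N)\to\infty$ and $Q(1-\alpha_N,x^*)=b_N\,r_N^{\gamma+o(1/\sqrt k)}$, then*
$$\frac{\sqrt k}{\sigma_N\log r_N}\,\log\frac{\tilde Q(1-\alpha_N)}{Q(1-\alpha_N,x^*)}\xrightarrow{\mathcal D}N(0,\gamma^2).$$

None of the levels $1-j/N$ is discarded, and $k$ may grow arbitrarily slowly.

## 3 Proofs

Until the proof of Theorem 2 we assume (i) and (ii). Small constants $c$, large constants $C$, and the constants in $O$, $\lesssim$ and $\asymp$ depend only on $d$ and $\kappa$.

Write $Y_i=Q(U_i,x_i)$ with independent uniform $U_i$, and let $Y_i^\circ:=z_i^\top\beta(U_i)$. The $Y_i^\circ$ have densities. Hence almost surely, for every $b$, the $z_i$ with $Y_i^\circ=z_i^\top b$ are linearly independent. Let $u_i(b):=P(Y_i^\circ<z_i^\top b)$, so that $Y_i^\circ<z_i^\top b$ exactly when $U_i<u_i(b)$. Denote $u(b):=(u_i(b))_{i\le N}$ and
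$$z_+:=\sum_iz_i,\qquad \Psi(b):=\sum_iz_iu_i(b),\qquad S(b):=\sum_iz_i1\{U_i<u_i(b)\}.$$

Let $K(\theta)$ be the set of levels whose odds are within a factor 8 of the odds of $\theta$. Write $\tau=\tau(\theta)$ and $q=q(\theta)$. Then $K(\theta)\supset[\theta-3\tau/4,\theta+3\tau/4]$. Since $|(\log q_i)'(u)|\le\kappa^3/\tau(u)$,
$$q_i(u)\asymp q,\qquad |q_i(u)/q_i(\theta)-1|\lesssim|u-\theta|/\tau,\qquad u\in K(\theta). \tag{4}$$
On the convex set $\mathcal B(\theta):=\{b:u(b)\in K(\theta)^N\}$ we have $\nabla u_i=z_i/q_i(u_i)$. By (i), for $b,\tilde b\in\mathcal B(\theta)$,
$$\|u(b)-u(\tilde b)\|_\infty\asymp|b-\tilde b|/q,\qquad (b-\tilde b)^\top(\Psi(b)-\Psi(\tilde b))\asymp N|b-\tilde b|^2/q. \tag{5}$$
So $\mathcal B(\theta)$ has diameter $O(\tau q)$ and contains the ball of radius $c\tau q$ about $\beta(\theta)$.

If $|\tilde\theta-\theta|\le\tau/2$ and $|y|,|\tilde y|\le\eta\tau q$ with $\eta\le c$, then
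$$u_i(\beta(\tilde\theta)+\tilde y)-\tilde\theta=u_i(\beta(\theta)+y)-\theta+\frac{z_i^\top(\tilde y-y)}{q_i(\theta)}+O\Big(\eta|\tilde\theta-\theta|+\eta\frac{|\tilde y-y|}q\Big). \tag{6}$$
Indeed, by (4) the function $u_i(\beta(\theta)+y)-\theta$ has derivative $q_i(\theta)/q_i(u_i)-1=O(\eta)$ in $\theta$, and gradient $z_i(1+O(\eta))/q_i(\theta)$ in $y$.

Let $\mathcal P(\theta)$ consist of the vectors $(u_i(b)+s)_{i\le N}$ with $b\in\mathcal B(\theta)$ and $|s|\le\tau$, together with the constant vector 0 if $\theta\le1/2$, or 1 if $\theta>1/2$.

**Lemma 1.** *Let $k:=N\tau(\theta)$ and $1\le\log k\le L\le k$. Let $\mathcal G\subset\mathbb R^N$ be a nonrandom set covered by $k^C$ balls of radius $1/k$ in the maximum norm. With probability at least $1-e^{-L}$, for all $g\in\mathcal G$ and $l,r\in\mathcal P(\theta)$,*
$$\Big|\sum_ig_i\big(1\{U_i\in A_i\}-|A_i|\big)\Big|\lesssim1+\|g\|_\infty\Big(\sqrt{L\textstyle\sum_i|A_i|}+L\Big).$$
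*Here $A_i$ is the part in $(0,1)$ of the interval from $l_i$ to $r_i$, with or without end points, and is empty if $l_i>r_i$.*

*Proof.* By (5), $\mathcal P(\theta)$ has a $1/N$-net of at most $k^C$ points. Bernstein's inequality and a union bound give the assertion for all net points $l,r$ and all centres $g$. They also show that for each net point $l$, at most $CL$ indices satisfy $|U_i-l_i|\le1/N$, and that $\sum_i1\{U_i\in A_i\}\lesssim k$ throughout. Hence moving $l$ and $r$ to the net changes the sum by $O(\|g\|_\infty L)$, and moving $g$ to a centre changes it by $O(1)$. $\square$

Call $b$ an *$E$-solution at level $\theta$* if $|S(b)-\theta z_+|\le E$.

**Lemma 2.** *Let $k:=N\tau(\theta_0)$ and $1\le\log k\le L\le ck$. With probability at least $1-e^{-L}$, the following holds whenever $|\theta-\theta_0|\le\tau(\theta_0)/4$ and $L\le E\le ck$.*

*(a) Every $E$-solution $b$ at level $\theta$ satisfies*
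$$\max_i|u_i(b)-\theta|\lesssim(\sqrt{kL}+E)/N,\qquad |\Psi(b)-\theta z_+-NJ(\theta)(b-\beta(\theta))|\lesssim E.$$

*(b) Any two $E$-solutions at level $\theta$ satisfy $|\Psi(b)-\Psi(\tilde b)|\lesssim E$.*

*(c) If $\Delta(\theta)\le c\tau(\theta)$, then every $\hat\beta(\theta)$ is a $C(L+N\Delta(\theta))$-solution at level $\theta$.*

*Proof.* Apply Lemma 1 at $\theta_0$, with $g_i=1$ and with the coordinates of $z_i$. It gives $|S-\Psi|\lesssim\sqrt{kL}$ on $\mathcal B(\theta_0)$. By (5), for a unit vector $y$ and $0\le s\le c\tau$,
$$y^\top\{S(\beta(\theta)+sqy)-\theta z_+\}\ge cNs-C\sqrt{kL}. \tag{7}$$
The left side is nondecreasing in $s\in[0,\infty)$. So an $E$-solution has $s\lesssim(\sqrt{kL}+E)/N$, which gives the first bound in (a). By (6), the second quantity is $O(Ns^2/\tau)=O(L+E^2/k)=O(E)$.

For (b), let $D:=|\Psi(b)-\Psi(\tilde b)|$. By (5), $\sum_i|u_i(b)-u_i(\tilde b)|\lesssim D$. Lemma 1 then gives $D\le2E+C(\sqrt{LD}+L)$, so $D\lesssim E$.

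For (c), let $|b-\beta(\theta)|\le c\tau q$. By (4), the definition of $\Delta$ and the monotonicity of $Q(\cdot,x_i)$, the residual $Y_i-z_i^\top b$ has the strict sign of $U_i-u_i(b)$ unless $|U_i-u_i(b)|\le C\Delta(\theta)$. By Lemma 1 there are $O(L+N\Delta(\theta))$ exceptions. So every subgradient of the objective in (1) at $b$ equals $S(b)-\theta z_++O(L+N\Delta(\theta))$. Subgradients are monotone, hence (7) places every minimizer inside this ball. At a minimizer, 0 is a subgradient. $\square$

Fix an infinitely differentiable probability density $\psi$ supported in the unit ball of $\mathbb R^d$. Let $\phi_V$ be the $N(0,V)$ density and $\phi:=\phi_{\mathrm{Id}}$. For a set $H$ of $d$ indices, let $Z_H$ be the matrix with rows $z_i^\top$, $i\in H$.

**Lemma 3.** (*Local limit theorem*) *Let $m\ge C$, and let $I$ be a set of $O(m)$ indices for which $V:=\frac14\sum_Iz_iz_i^\top$ satisfies $\|4V/m-\mathrm{Id}\|\le1/2$. Let $\sigma_i$ be Bernoulli variables with means $\pi_i$, where $|\pi_i-1/2|\le\varepsilon\le c$, and let $\upsilon_i$ be uniform on $[-1/2,1/2]$, all independent. Put*
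$$t:=\sum_Iz_i(\pi_i-\tfrac12),\qquad R_H:=\sum_{I\setminus H}z_i(\sigma_i-\tfrac12)+\sum_Hz_i\upsilon_i.$$
*If the weights $\omega_H\ge0$, $H\subset I$, have sum 1 and satisfy $\omega_H\lesssim m^{-d}(\det Z_H)^2$, then*
$$\sum_H\omega_H\,\mathbb E\psi(R_H)=\phi_V(t)\exp\{O(m^{-1/2}+\varepsilon+\varepsilon|t|^2/m)\}.$$

*Proof.* The convex function $\mathcal K(\mu):=\sum_I\log\mathbb Ee^{\mu^\top z_i(\sigma_i-1/2)}$ has gradient $t$ at 0, and $|t|\lesssim m\varepsilon$. Its Hessian is $V+O(m\varepsilon)$ for $|\mu|\lesssim\varepsilon$. Hence its minimizer satisfies
$$|\mu|\lesssim\varepsilon,\qquad \mathcal K(\mu)=-\tfrac12t^\top V^{-1}t+O(\varepsilon|t|^2/m).$$
Tilt each $\sigma_i$ by $e^{\mu^\top z_i\sigma_i}$. As $\psi$ has bounded support,
$$\mathbb E\psi(R_H)=e^{\mathcal K(\mu)+O(\varepsilon)}\,\tilde{\mathbb E}\psi(R_H).$$
Under the tilted law, $R_H$ has mean $O(1)$ and covariance $V+O(1+m\varepsilon)$. It remains to show that
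$$\sum_H\omega_H\tilde{\mathbb E}\psi(R_H)=\phi_V(0)\{1+O(\varepsilon+m^{-1/2})\}. \tag{8}$$

We use the formula $\tilde{\mathbb E}\psi(R_H)=(2\pi)^{-d}\int\hat\psi(s)\,\tilde{\mathbb E}e^{\mathrm is^\top R_H}ds$. With $\Gamma(s):=\sum_I\sin^2(s^\top z_i/2)$,
$$|\tilde{\mathbb E}e^{\mathrm is^\top R_H}|\lesssim e^{-c\Gamma(s)}P_H(s),\qquad P_H(s):=\prod_{j\in H}\Big|\frac{\sin(s^\top z_j/2)}{s^\top z_j/2}\Big|\le1.$$
On $|s|\le m^{-1/3}$ we have $\hat\psi(s)=1+O(|s|)$, and the second order expansion of the logarithm of the characteristic function has remainder $O(m|s|^3)$. So this region contributes the right side of (8). For $|s|\le1/\kappa$ we have $\Gamma(s)\ge cm|s|^2$, so the rest of that ball is negligible.

Let $|s|>1/\kappa$. The least singular value of $Z_H$ is at least $c|\det Z_H|$, so $|s^\top z_j|\ge c|\det Z_H|$ for some $j\in H$. Therefore $(\det Z_H)^2P_H(s)\lesssim\sum_{j\in H}|\sin(s^\top z_j/2)|$, and
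$$\sum_H\omega_HP_H(s)\lesssim\frac1m\sum_{j\in I}|\sin(s^\top z_j/2)|\lesssim\sqrt{\Gamma(s)/m}.$$
The averaged integrand is thus $O(m^{-1/2}|\hat\psi(s)|e^{-c\Gamma(s)})$.

Divide $\mathbb R^d$ into cubes of diameter $1/\kappa$. If $s,\tilde s$ lie in one cube and $\Gamma(s),\Gamma(\tilde s)\le r$, then $cm|s-\tilde s|^2\le\Gamma(s-\tilde s)\le4r$. (This use of subadditivity follows Halász, 1977.) So $\{\Gamma\le r\}$ has volume $O((r/m)^{d/2})$ in each cube, and $e^{-c\Gamma}$ has integral $O(m^{-d/2})$ there. Since $\hat\psi$ decreases rapidly, the region $|s|>1/\kappa$ contributes $O(m^{-(d+1)/2})$. As $\phi_V(0)\asymp m^{-d/2}$, we obtain (8). $\square$

**Lemma 4.** *Let a random vector $X$ have density $\phi e^{\ell}$ on $\{|x|\le R\}$, where $|\ell(x)|\le(a_0+a_1|x|)(1+|x|^2)$, $0<a_1\le a_0$ and $a_0+a_1R\le c$. Then $X$ can be coupled with a standard normal vector $G$ so that*
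$$P\{|X-G|>C(a_0+a_1|X|)(1+|X|)\}\le P(|X|>R)+Ce^{-R^2/4}.$$

*Proof.* Put $\ell:=0$ outside the ball and $a(r):=a_0+a_1\min(r,R)$. The integral of $\phi e^\ell$ along each ray, in polar coordinates, is $1+O(a_0)$ times that of $\phi$. The normalized density $\phi e^\ell$ is proportional to that of $X$ on the ball, so the two laws differ in total variation by at most $P(|X|>R)+Ce^{-R^2/4}$. We may therefore assume that $X$ has this density, and we prove an almost sure bound.

Let $F$ be the distribution function of $|G|$, and condition on the direction of $X$. For $r\le1$ the distribution function of $|X|$ is $F(r)e^{O(a_0)}$. For $r\ge1$ its tail is $(1-F(r))e^{O(a(r)r^2)}$. To see the latter, let $s\ge r$ and $w:=s^2-r^2$. Then
$$a(s)s^2\le a(r)r^2+2a(s)w,\qquad a(s)\le\min\{c,\,a(r)(1+w)\},$$
while $\mathbb E(e^{(|G|^2-r^2)/4}\mid|G|>r)$ is bounded in $r$.

Now $(\log F)'\ge c$ on $(0,2]$, and $-(\log(1-F))'(r)\ge cr$ for $r\ge1/2$. So the quantile transform which gives $|X|$ the conditional law $F$ moves $X$ by $O(a(|X|)(1+|X|))$. The resulting vector $\tilde X$ has density $(1+O(a_0))\phi$.

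For a closed set $A$, the odds of $P(\tilde X\in A)$ are at most $e^{Ca_0}$ times those of $P(G\in A)$. Let $\Phi$ be the standard normal distribution function and $A^s$ the closed $s$-neighbourhood of $A$. Since $\log(\Phi/(1-\Phi))$ has derivative bounded below,
$$P(\tilde X\in A)\le\Phi\big(\Phi^{-1}(P(G\in A))+Ca_0\big)\le P(G\in A^{Ca_0}).$$
The second step is the Gaussian isoperimetric inequality (Borell, 1975). By the theorem of Strassen (1965), this inequality for all closed $A$ yields a coupling with $|\tilde X-G|\le Ca_0$. $\square$

### Proof of Theorem 1

The proof has five parts.

**1. A tree of median regressions**

A *node* $v$ is a dyadic interval $[\theta^-,\theta^+]\subset[0,1]$, with length $\delta$ and midpoint $\theta_v$. Put $m=m_v:=N\delta$ and $k_v:=N\tau(\theta_v)$. The node is *outer* if it contains 0 or 1, and then $k_v=m/2$. Otherwise it is *inner*, and $k_v\ge3m/2$.

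An *active* node carries vectors $l,r\in[0,1]^N$ with $l_i<r_i$, and the index set $I:=\{i:l_i<U_i<r_i\}$. The root is active, with $l=0$ and $r=1$. For an active node put
$$\delta_i:=r_i-l_i,\qquad \pi_i(b):=\frac{u_i(b)-l_i}{\delta_i},\qquad V:=\frac14\sum_Iz_iz_i^\top,$$
$$\eta_v:=\max_i\frac{|l_i-\theta^-|+|r_i-\theta^+|}{\tau(\theta_v)}.$$
Call it *regular* if
$$m\ge C_0,\qquad\eta_v\le c_0,\qquad\max_i|\delta_i/\delta-1|\le\tfrac12,\qquad\|4V/m-\mathrm{Id}\|\le\tfrac12.$$
Here $C_0$ is large enough and $c_0$ small enough for parts 2 and 3. Since $|z_i|\ge1/\kappa$ by (ii), a regular node has $|I|\lesssim m$.

We visit the nodes one at a time, generation by generation. At a regular node, draw an independent $\xi$ with density $\psi$, and let $b_v$ minimize
$$\tfrac12\sum_I|Y_i^\circ-z_i^\top b|-\xi^\top b. \tag{9}$$
This function is coercive because $m\ge C_0$. If $|\pi_i(b_v)-1/2|<1/4$ for all $i\le N$, we say that $v$ *splits*. Its two halves then become active, with the vectors $(l,u(b_v))$ and $(u(b_v),r)$. In all other cases no descendant of $v$ is active.

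In part 3 every node also receives a Gaussian vector $G_v$, generated from the revealed quantities and independent randomness. Let $\mathcal F_v$ be generated by the perturbations, fits, index sets and Gaussian vectors produced before the visit to $v$.

**2. The law of a split**

We claim that, given $\mathcal F_v$, the $U_i$ belonging to active unvisited nodes are independent and uniform on their intervals $(l_i,r_i)$. This is true at the root. Assume it at a regular node $v$, and work conditionally on $\mathcal F_v$. For $i\in I$, the probability of $Y_i^\circ<z_i^\top b$ is $\bar\pi_i(b)$, the truncation of $\pi_i(b)$ to $[0,1]$. Let $p_i(b)$ be the conditional density of $Y_i^\circ$ at $z_i^\top b$.

Since $\xi$ has a density, almost surely every minimizer of (9) interpolates exactly $d$ observations, and so the minimizer is unique. The interpolant $b$ of a set $H$ is the minimizer exactly when
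$$\xi\in\sum_{I\setminus H}z_i\big(1\{Y_i^\circ<z_i^\top b\}-\tfrac12\big)+Z_H^\top[-\tfrac12,\tfrac12]^d. \tag{10}$$
Given $\xi$ and $(Y_i^\circ)_{i\in H}$, this event depends on the other responses only through their sides of the fit. Revealing $\xi$, $H$, $b_v$ and these sides therefore leaves those responses independent, each truncated to its side. The claim follows by induction.

The interpolant of $H$ has density $|\det Z_H|\prod_Hp_i(b)$. Given its value $b$, the event (10) has probability $|\det Z_H|\,\mathbb E\psi(R_H)$, where $R_H$ is as in Lemma 3 with means $\bar\pi_i(b)$. Thus $b_v$ has density
$$\sum_H(\det Z_H)^2\prod_{i\in H}p_i(b)\;\mathbb E\psi(R_H). \tag{11}$$

For a nonrandom vector $g$ with $\|g\|_\infty\lesssim1$, let
$$\zeta_v(g):=m^{-1/2}\sup_b\Big|\sum_Ig_i\big(1\{Y_i^\circ<z_i^\top b\}-\bar\pi_i(b)\big)\Big|.$$
Half-spaces form a Vapnik–Chervonenkis class, so symmetrization and the entropy bound show that $\zeta_v(g)$ has bounded conditional mean (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6). By the bounded differences inequality,
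$$\mathbb E\big(e^{c\zeta_v(g)^2}\mid\mathcal F_v\big)\le2. \tag{12}$$
Finally, put $T(b):=\sum_Iz_i(\bar\pi_i(b)-\frac12)$ and $T_v:=T(b_v)$. By (10), with $g$ running over the coordinates of $z_i$,
$$|T_v|\lesssim1+\sqrt m\max_g\zeta_v(g). \tag{13}$$

**3. Coupling at one node**

Let $v$ be regular, and write $\tau=\tau(\theta_v)$ and $q=q(\theta_v)$. We first find $b^\circ$ with
$$\max_{i\le N}|\pi_i(b^\circ)-\tfrac12|\lesssim\eta_v. \tag{14}$$
For an outer node take $b^\circ:=\beta(\theta_v)$. For an inner node, $l=u(\beta(\theta^-)+y^-)$ and $r=u(\beta(\theta^+)+y^+)$, where $|y^\pm|\lesssim\eta_v\tau q$ by (5). Take $b^\circ:=\beta(\theta_v)+(y^-+y^+)/2$, and expand $l_i$ and $r_i$ about $b^\circ$ by (6). The difference of the two expansions, together with $|\delta_i-\delta|\le\delta/2$, gives $|y^+-y^-|\lesssim\delta q$. Their sum then gives $u_i(b^\circ)=(l_i+r_i)/2+O(\eta_v\delta)$, which is (14).

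The convex set $\mathcal O:=\{b:\max_{i\le N}|\pi_i(b)-1/2|<1/4\}$ lies in $\mathcal B(\theta_v)$. On it $\nabla\pi_i=z_i/(\delta_iq_i(u_i))$, and $\delta_iq_i(u_i)\asymp\delta q$. So $\mathcal O$ contains a ball of radius $c\delta q$ about $b^\circ$.

The map $T$ is the gradient of a convex function on $\mathbb R^d$. On $\mathcal O$ its Jacobian $\sum_Ip_iz_iz_i^\top$ is continuous, with eigenvalues of order $m/(\delta q)$. Also $|T(b^\circ)|\lesssim m\eta_v$. Hence, for $|t|\le cm$, the equation $T(b)=t$ has exactly one solution in $\mathbb R^d$. It lies in $\mathcal O$ and satisfies
$$\frac{|b-b^\circ|}{\delta q}+\max_{i\le N}|\pi_i(b)-\tfrac12|\lesssim\eta_v+\frac{|t|}m. \tag{15}$$

By the Cauchy–Binet identity, the Jacobian determinant of $T$ is $\sum_H(\det Z_H)^2\prod_Hp_i(b)$. Dividing (11) by it, we see that the conditional density of $T_v$ at such $t$ is $\sum_H\omega_H\mathbb E\psi(R_H)$, with weights as in Lemma 3. By that lemma and (15), $X:=V^{-1/2}T_v$ satisfies the assumptions of Lemma 4 with
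$$a_0=C(\eta_v+m^{-1/2}),\qquad a_1=Cm^{-1/2},\qquad R=c\sqrt m.$$
By (12) and (13), $P(|X|>R\mid\mathcal F_v)\le Ce^{-cm}$. We obtain a vector $G_v$, standard normal given $\mathcal F_v$, such that
$$|T_v-V^{1/2}G_v|\lesssim\big(1+\sqrt m\,\eta_v+|T_v|/\sqrt m\big)^2 \tag{16}$$
outside an event of conditional probability $Ce^{-cm}$. The admissible couplings form a nonempty weakly compact set which depends measurably on $(l,r,I)$, so they can be selected measurably. At nodes which are not regular, let $G_v$ be an independent standard normal vector.

The $G_v$ are independent. Let $\Lambda_v$ be the tent function on $v$ with height 1 at $\theta_v$. By Lévy's construction,
$$\sqrt N\,B(\theta):=\sum_v\tfrac12\sqrt{m_v}\,G_v\Lambda_v(\theta)$$
defines a Brownian bridge $B$. Note that $\Lambda_v(\theta)\le\min\{1,2N\tau(\theta)/m_v\}$.

**4. Errors along a path**

Let $\theta$ be the midpoint of a node with $m\ge AL$, where $L\ge\max(1,\log k)$, $k:=N\tau(\theta)$, and $A$ is a large constant. We show that, with probability at least $1-Ce^{-L}$, this node splits and its fit $b$ satisfies
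$$|S(b)-\theta z_+|\lesssim L,\qquad|\Psi(b)-\theta z_+-\sqrt N\,B(\theta)|\lesssim L. \tag{17}$$
The implied constants below do not depend on $A$.

Consider the path from the root to this node, and write $w\preceq v$ if $w$ is $v$ or an ancestor of $v$. The outer nodes of the path have $m_v\ge k$. There are $O(L)$ inner nodes, and they have $m_v\le k$ and $k_v\asymp k$. Put $L_v:=L+\log^+(m_v/k)$. Then $\log k_v\le2L_v$ and $L_v\lesssim m_v/A$.

Let $\rho_i:=q_i(\theta)/q(\theta)$. Let $\mathcal G_0$ be the finite set of vectors formed by the entries of $z_i$, $z_iz_i^\top$ and $z_iz_i^\top/\rho_i$. Put $\zeta_v:=\max_{\mathcal G_0}\zeta_v(g)$ at regular nodes and $\zeta_v:=0$ elsewhere. Let $\mathcal G_v$ consist of the coordinates of
$$z_i\Big(\frac{u_i-l_i}{r_i-l_i}-\frac12-\frac{z_i^\top y}{\rho_i}\Big),\qquad l,u,r\in\mathcal P(\theta_v),\quad\min_i(r_i-l_i)\ge\frac1N,\quad|y|\le1.$$
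These vectors are Lipschitz functions of $(Nl,Nu,Nr,y)$ with constant $O(k_v)$, so Lemma 1 applies to $\mathcal G_v$.

Outside an event of probability $Ce^{-L}$, the following holds along the path:

- Lemma 1 for $\mathcal G_v$ and Lemma 2 hold at each $\theta_v$, with $2L_v$ in place of $L$;
- (16) holds at each regular node;
- $\zeta_v^2\lesssim L_v$ for each $v$, and $\sum_{v\text{ inner}}\zeta_v^2\lesssim L$.

The last bound follows by applying (12) successively and using Markov's inequality. From now on we argue deterministically on this event. Define
$$M_v:=1+\zeta_v+\sqrt{L_vm_v/k_v},\qquad W_v:=\sum_{w\preceq v}\sqrt{m_v/m_w}\,M_w.$$
Then $M_v\le W_v\lesssim\sqrt{L_v}\lesssim\sqrt{m_v/A}$.

*All nodes of the path split.* Assume that the ancestors of $v$ split. Assign to the midpoint of each ancestor $w$ the value $S(b_w)$, and to the levels 0 and 1 the values 0 and $z_+$. By (10), the value at a midpoint differs by $O(1)$ from the average of the values at the end points. Hence
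$$|S(b_w)-\theta_wz_+|\lesssim\sum_{w'\preceq w}\Lambda_{w'}(\theta_w)\lesssim\log k_w\lesssim L_w. \tag{18}$$
An end point of $v$ in $(0,1)$ is such a $\theta_w$, with $m_w\le2k_w\le4k_v$, and so $L_w\lesssim L_v$. Lemma 2(a) gives
$$\eta_v\lesssim\sqrt{L_v/k_v}\le M_v/\sqrt{m_v}. \tag{19}$$

Let $\alpha_v$ be the largest of the numbers
$$|\delta_i/\delta-1|,\quad i\le N,\qquad\text{and}\qquad\Big|\frac1m\sum_Ig_i-\frac1N\sum_{i\le N}g_i\Big|,\quad g\in\mathcal G_0.$$
It vanishes at the root. At an ancestor $w$, relations (13), (15) and (19) give $\max_i|\pi_i(b_w)-1/2|\lesssim M_w/\sqrt{m_w}$. On passing to a child, $\delta_i/\delta$ is multiplied by $2\pi_i(b_w)$ or by $2-2\pi_i(b_w)$. The sum $\sum_Ig_i$ is halved, up to an error $O(M_w\sqrt{m_w})$, by the definition of $\zeta_w$. Therefore
$$\alpha_v\lesssim W_v/\sqrt{m_v}. \tag{20}$$
For large $A$, relations (19) and (20) show that $v$ is regular. Then (13) and (15) show that it splits. This completes the induction, and (18) gives the first part of (17).

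*The error at one node.* Put $D_v:=\sum_{i\le N}z_i\delta_i(\pi_i(b_v)-\frac12)$. This equals $\sum_iz_i\{u_i(b_v)-(l_i+r_i)/2\}$, and so
$$\Psi(b)-\theta z_+-\sqrt N\,B(\theta)=\sum_v\Lambda_v(\theta)\big(D_v-\tfrac12\sqrt{m_v}\,G_v\big), \tag{21}$$
where the sum is over the path. By (13), (16) and (19), $|T_v-V^{1/2}G_v|\lesssim M_v^2$ and $|G_v|\lesssim M_v$. Since $\|V^{1/2}-\frac12\sqrt m\,\mathrm{Id}\|\lesssim\sqrt m\,\alpha_v$, we get
$$|T_v-\tfrac12\sqrt m\,G_v|\lesssim W_v^2. \tag{22}$$
It remains to bound
$$T_v-D_v=\sum_{i\le N}z_i\big(\pi_i(b_v)-\tfrac12\big)\big(1\{i\in I\}-\delta_i\big). \tag{23}$$
This is zero at the root. At any other outer node, Lemma 1 with $y=0$ bounds it by $C(1+M_v\sqrt{L_v})\lesssim L_v$.

At an inner node take $y:=(b_v-b^\circ)/(\delta q(\theta))$. By (15), $|y|\lesssim M_v/\sqrt m$, so $|y|\le1$ for large $A$. By (14), (4) and the mean value theorem,
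$$\Big|\pi_i(b_v)-\frac12-\frac{z_i^\top y}{\rho_i}\Big|\lesssim\eta_v+|y|\Big(\alpha_v+\frac mk\Big)\lesssim\sqrt{\frac Lk}+\frac{W_v^2}m.$$
The term $z_i^\top y/\rho_i$ contributes $O(m\alpha_v|y|)=O(W_v^2)$ to (23), by the definition of $\alpha_v$. By Lemma 1 the remainder contributes at most a constant times
$$1+\sqrt{Lm}\,\Big(\sqrt{L/k}+W_v^2/m\Big)\lesssim L\sqrt{m/k}+W_v^2.$$

*Summation.* By these bounds and (22), the norm of (21) is at most a constant times
$$\sum_{v\text{ outer}}\frac k{m_v}L_v+\sum_{v\text{ inner}}L\sqrt{\frac{m_v}k}+\sum_{v\text{ inner}}W_v^2.$$
The first two sums are $O(L)$, because $m_v$ is halved at each step. By the Cauchy–Schwarz inequality, $W_v^2\lesssim\sum_{w\preceq v}\sqrt{m_v/m_w}\,M_w^2$. Hence
$$\sum_{v\text{ inner}}W_v^2\lesssim\sum_{w\text{ inner}}\Big(1+\zeta_w^2+\frac{Lm_w}k\Big)+\sum_{w\text{ outer}}\sqrt{\frac k{m_w}}\,L_w\lesssim L.$$
This proves (17).

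**5. From the grid to all levels**

Fix $A$ as in part 4. For $j\ge1$ put $k_j:=N2^{-j}$ and $L_j:=\lambda+2\log k_j$. We consider only those $j$ with $k_j\ge C\lambda$, where $C$ makes $L_j/k_j$ as small as needed. On the block $\{2^{-j-1}\le\tau(\theta)\le2^{-j}\}$ take a dyadic grid with mesh between $AL_j/N$ and $2AL_j/N$. It has $O(k_j)$ points.

At each grid point $\theta_0$ we require (17) and Lemma 2 with $L=L_j$. We also require that $\sqrt N|B(\theta)-B(\theta_0)|\lesssim L_j$ for all $\theta$ within one mesh of $\theta_0$. Each requirement fails with probability $O(e^{-L_j})$. The total failure probability is $O(e^{-\lambda}\sum_jk_j^{-1})=O(e^{-\lambda})$.

Let $\theta$ be as in the theorem, and let $b$ be the fit at the nearest grid point $\theta_0$ of its block. By (17) and Lemma 2(c), both $b$ and $\hat\beta(\theta)$ are $E$-solutions at level $\theta$, with $E=C(L_j+N\Delta(\theta))\le ck_j$. By Lemma 2(a), (b) and (17),
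$$NJ(\theta)(\hat\beta(\theta)-\beta(\theta))=\Psi(b)-\theta_0z_++O(E)=\sqrt N\,B(\theta)+O(E).$$
This is (2). $\square$

### Proof of Theorem 2

Here $k$ is again the sequence from Section 2.3. Fix $\lambda\ge1$ and put $A:=C\lambda$, with $C$ from Theorem 1.

**1. The range $A/k\le t\le1$**

By (iii), $q(\theta_t)\asymp z_*^\top\beta'(\theta_t)=a_N(N/k)t^{-\gamma-1}$. Hence $N\Delta(\theta_t)=O(k\varrho_N\sqrt t)$, and $\Delta(\theta_t)/\tau(\theta_t)=O(\varrho_N\sqrt k)\to0$. By Theorem 1, with probability at least $1-Ce^{-\lambda}$,
$$t^{\gamma+1}\sqrt k\Big(\frac{\hat Q(\theta_t,x^*)-b_N}{a_N}-e_\gamma(t)\Big)=z_*^\top J_N(t)^{-1}\sqrt{\frac Nk}\,B(\theta_t)+O\Big(\frac{\lambda+\log(kt)}{\sqrt k}+\varrho_N\sqrt{kt}\Big).$$
After multiplication by $t^{\varepsilon-1/2}$, the remainder is uniformly $O(\lambda k^{-\varepsilon}+\varrho_N\sqrt k)$.

We can write $\sqrt{N/k}\,B(\theta_t)=\mathbf W_N(t)+t\,O_P(\sqrt{k/N})$, with a $d$-dimensional Wiener process $\mathbf W_N$. The matrices $J_N(t)^{-1}$ are bounded, and by (4) the convergence in (iii) is uniform on compact subsets of $(0,1]$. Since $t^{\varepsilon-1/2}\mathbf W_N(t)\to0$ as $t\to0$, we may replace $J_N(t)$ by $J_N(1)$. This gives the required approximation on this range, with $W_N:=z_*^\top J_N(1)^{-1}\mathbf W_N/\sigma_N$.

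**2. The range $0<t\le A/k$**

Fix a large $K$ and let $I:=\{i:U_i>1-K/N\}$. The variable $N(1-\max_iU_i)$ is bounded away from 0 in probability. By (iii) there is therefore $M=O_P(1)$ such that
$$|Y_i-z_i^\top\beta(1-1/N)|\le Ma_Nk^\gamma,\qquad i\in I.$$
The corresponding upper bound holds for all $i$, since $Y_i\le Q(1-K/N,x_i)$ for $i\notin I$.

Let $b^\circ$ represent the polynomial $z(x)^\top\beta(1-1/N)+Ma_Nk^\gamma$. All its residuals $r_i$ are nonpositive, and $|r_i|\le2Ma_Nk^\gamma$ on $I$. Put $y:=\hat\beta(\theta_t)-b^\circ$. Comparing the objective in (1) at the two points gives
$$\sum_i(r_i-z_i^\top y)^+\le-(1-\theta_t)\,z_+^\top y.$$
Hence $z_+^\top y\le0$, and $\sum_I(z_i^\top y)^-\le\sum_I|r_i|+A\kappa|y|$. On the other hand, for $y\ne0$,
$$2\sum_I(z_i^\top y)^-\ge\frac{\sum_I(z_i^\top y)^2}{\kappa|y|}-\Big(\sum_Iz_i-\frac KNz_+\Big)^{\!\top}y\ge\big(K/\kappa-O_P(\sqrt K)\big)|y|.$$
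The last step is Chebyshev's inequality for $\sum_Iz_iz_i^\top$ and $\sum_Iz_i$, so it is uniform in $y$, $N$ and $K$.

Taking $K$ large, we get $|y|=O_P(a_Nk^\gamma)$ uniformly in $t\le A/k$. On this range also $e_\gamma(\bar t)-e_\gamma(1/k)=O(k^\gamma)$ and $W_N(\bar t)=O_P(k^{-1/2})$. So its contribution to (3) is $O_P(k^{-\varepsilon})$. Since $\lambda$ is arbitrary, the theorem follows. $\square$

### Proof of Theorem 3

Theorem 2 with $\varepsilon=1/8$ gives, uniformly in $t\in[1/k,1]$,
$$\frac{\hat Q(\theta_t,x^*)}{b_Nt^{-\gamma}}=1+\frac\gamma{\sqrt k}\Big(\sigma_N\frac{W_N(t)}t+o_P(t^{-5/8})\Big)=1+O_P(k^{-1/2}t^{-5/8}).$$
The terms with $j<k^{1/4}$ therefore contribute $O_P(k^{-3/4}\log k)$ to $\hat\gamma$. For the other terms the relative error is uniformly $o_P(1)$, and the logarithm can be linearized with total error $o_P(k^{-1/2})$. Among these terms the maximum with 1 acts only when $1-j/k=O_P(k^{-1/2})$, and its total effect is $O_P(1/k)$. Since $k^{-1}\sum_j\log(k/j)=1+O(k^{-1}\log k)$,
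$$\sqrt k(\hat\gamma-\gamma)=\gamma\sigma_N\Big(\int_0^1\frac{W_N(t)}t\,dt-W_N(1)\Big)+o_P(1).$$
The bracket is standard normal, which proves the first assertion. The second follows from
$$\log\frac{\tilde Q(1-\alpha_N)}{Q(1-\alpha_N,x^*)}=\big(\hat\gamma-\gamma+o(k^{-1/2})\big)\log r_N+O_P(k^{-1/2}).\qquad\square$$

## 4 Conclusion

Under Conditions (i) and (ii), unconstrained regression quantiles admit the same strong approximation as order statistics, up to the error of the polynomial fit. Under Condition (iii) the weighted approximation extends to the most extreme level. This supports their use as order statistics in the two-step procedure.

The dimension is fixed throughout. We have not determined how the constant in (2) depends on $d$, nor the best rate when the quantile densities are less smooth than in Condition (ii).
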